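\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\X}{\bm{X}}
\newcommand{\tX}{\tilde{\bm{X}}}
\newcommand{\tD}{\tilde{D}_n}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}

\begin{document}
\title{The Exact Dimension Threshold for Prediction in Growing-dimensional Partially Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
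\maketitle

\begin{abstract}
We study penalized least squares in the partially functional linear model (PFLM), where the slope function lies in a reproducing kernel Hilbert space (RKHS) and each of the $p$ scalar covariates is sub-Gaussian. Zhang and Lei bounded the excess prediction risk of this estimator and deduced consistency for $p^7\log^6p=o(n)$. We determine exactly how fast $p$ may grow. Let $\rho$ be the ratio of the squared sub-Gaussian norm of the scalar covariates to the smallest eigenvalue of their covariance matrix. The estimator is uniformly consistent if and only if
$$\sqrt{2n/(\rho p)}-\log n+\log\log n\to+\infty,$$
and otherwise no estimator has an excess risk that is uniformly bounded in probability. In the whole admissible range, a non-asymptotic bound with explicit constants and an exact leading term gives the rate $p/n+n^{-1/(1+\theta)}$, where $\theta$ is the exponent of the effective dimension. If the scalar and functional predictors may be arbitrarily dependent, the threshold stays the same, but $p/n$ becomes $p\log n/n$, and this logarithm is unavoidable. The proofs use a Chernoff inequality for operators that involves the whole distribution of the leverage, and a coupon collector design built from a Hadamard matrix.
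\end{abstract}

\section{Introduction}\label{sec-1}
Many regression problems have a curve among their predictors. When the slope function belongs to an RKHS, the best rate of prediction is governed by the spectrum of an operator that combines the kernel with the covariance of the curve, and penalized least squares attains this rate \citep{cai,tong}. In applications the curve usually comes with scalar covariates, and there may be many of them.

The partially functional linear model of \citet{shin} describes such data. It relates a response $Z$ to a vector $\X=(X_1,\dots,X_p)^T$ and a random function $Y$ by
\begin{equation}\label{model}
Z=\X^T\al_0+\int_{\mathcal T}Y(t)\beta_0(t)\,\mathrm dt+\varepsilon,\qquad \E\X=\bm0,\quad \E Y=0 .
\end{equation}
We observe $n$ independent copies $(Z_i,\X_i,Y_i)$, and $p=p_n\ge1$ may grow with $n$. The vector $\al_0$ is unrestricted.

Our starting point is Theorem 1 of \citet{zhang}. It assumes that $\X$ has sub-Gaussian coordinates, that $Y$ is bounded and independent of $\X$, and that the effective dimension is $O(\lambda^{-\theta})$. It bounds the excess prediction risk by a term of order $n^{-1/(1+\theta)}$ plus terms that grow polynomially in $p$. Its sample size condition keeps $p$ below the order $n^{\theta/(2+2\theta)}\le n^{1/4}$, and consistency is deduced for $p^7\log^6p=o(n)$ and $\theta>2/5$.

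Other work on the PFLM includes \citet{kong} and \citet{cui}. For $\al_0$ with $p_0$ nonzero entries, \citet{lv} obtain the rate $p_0\log p/n$ plus the nonparametric rate. They require bounded covariates and conditions on the projection of $\X$ on $Y$. \citet{wang} obtain this rate up to logarithms for Gaussian predictors with limited correlation. \citet{bing} prove a sharp oracle inequality for kernel ridge regression with an unpenalized linear part. It concerns the in-sample risk, for which the threshold studied here does not arise.

For the out-of-sample risk, the closest result we know is that of \citet{hsu}. It has leading constant one for ridge and ordinary least squares, provided that the noise is sub-Gaussian and $n$ exceeds an almost sure bound on the leverage by a logarithmic factor. After truncation, this points to a sufficient condition $n\ge Cp\log^2n$ with a large constant $C$. The usual coupon collector example \citep[see][]{vershynin} only shows that the order $p\log p$ is needed. Sample sizes of order $p$ suffice under conditions on all linear combinations of the covariates \citep{srivastava,oliveira,mourtada}, but coordinatewise assumptions do not imply such conditions. To our knowledge, even the necessity of the second logarithm has not been shown before.

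Our contributions are the following.
\begin{itemize}
\item We find the necessary and sufficient condition on $p$ for prediction consistency (Corollary \ref{cor-2}). The critical dimension is $2n/\{\rho(\log n-\log\log n+O(1))^2\}$, whatever the value of $\theta\in(0,1]$. The lower bound applies to all estimators and uses designs allowed by \citet{zhang}.
\item For the same estimator and under weaker assumptions, Theorem \ref{thm-1} gives an explicit risk bound that is valid up to the threshold. Its leading term is the exact sum of variance and squared bias, in which $p$ appears only through $\sigma^2p/n$.
\item We remove the independence of $\X$ and $Y$ and put no condition in its place. The threshold is unchanged and the rate becomes $p\log n/n+n^{-1/(1+\theta)}$ (Theorem \ref{thm-2}). No estimator can avoid the factor $\log n$ (Theorem \ref{thm-4}).
\end{itemize}

Section \ref{sec-2} sets up the notation and the estimator. The upper bounds are stated in Section \ref{sec-3} and the lower bounds in Section \ref{sec-4}. Sections \ref{sec-5} and \ref{sec-6} contain the proofs, and Section \ref{sec-7} concludes.

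\section{Preliminaries}\label{sec-2}
\subsection{Notations and Definitions}
All Hilbert spaces are real and separable, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. We write $\op\cdot$ and $\hs\cdot$ for the operator and Hilbert--Schmidt norms, $\preceq$ for the order of self-adjoint operators, and $u\otimes v$ for the map $f\mapsto\ip vf u$.

Let $K$ be a continuous reproducing kernel on the compact set $\mathcal T$, with RKHS $\mathcal H(K)$ dense in $L^2(\mathcal T)$. Let $L_K$ be its integral operator and $\kappa:=\op{L_K^{1/2}}$. Every $\beta\in\mathcal H(K)$ equals $L_K^{1/2}f$ for a unique $f\in L^2(\mathcal T)$, and $\|\beta\|_K=\|f\|$. We write $\beta_0=L_K^{1/2}f_0$ and $U:=L_K^{1/2}Y$, and put
$$T:=\E(U\otimes U),\quad T_n:=\frac1n\sum_{i=1}^nU_i\otimes U_i,\quad D:=\E(\X\X^T),\quad D_n:=\frac1n\sum_{i=1}^n\X_i\X_i^T .$$
Thus $T$ is the sandwich operator of \citet{cai}. The two effective dimensions and the squared regularization bias are
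$$\cN(\lambda):=\Tr\big(T(T+\lambda I)^{-1}\big),\quad \cN_2(\lambda):=\Tr\big(T^2(T+\lambda I)^{-2}\big),\quad \cB(\lambda):=\lambda^2\|T^{1/2}(T+\lambda I)^{-1}f_0\|^2 .$$
They satisfy $\cN_2(\lambda)\le\cN(\lambda)$ and $\cB(\lambda)\le\lambda\|f_0\|^2/4$. We also use the standardized quantities
$$\tX:=D^{-1/2}\X,\qquad \tD:=D^{-1/2}D_nD^{-1/2},\qquad \ell_X:=\|\tX\|^2 .$$

Let $\nu_k:=(2k-1)!!$. The sub-Gaussian norm is $\|X\|_G:=\sup_{k\ge1}(\E X^{2k}/\nu_k)^{1/(2k)}$. For a random variable $\zeta\ge0$, we write $\zeta\in\cD(L)$ if $\E\zeta^k\le L^k\nu_k$ for all integers $k\ge1$.

\subsection{The Penalized Least Squares for PFLM}
For $\lambda>0$, the estimator is
\begin{equation}\label{pls}
(\hat\al_n,\hat f_n)\in\mathop{\arg\min}_{(\al,f)\in\mathbb R^p\times L^2(\mathcal T)}\ \frac1n\sum_{i=1}^n\big(Z_i-\X_i^T\al-\ip{U_i}f\big)^2+\lambda\|f\|^2 .
\end{equation}
If $D_n$ is singular, any minimizer may be used. The fitted rule is $\hat\eta_n(\X,Y):=\X^T\hat\al_n+\ip U{\hat f_n}$, and $\eta_0$ is the rule given by $(\al_0,f_0)$. For a rule $\eta$, let $\mathcal E(\eta):=\E[Z-\eta(\X,Y)]^2$, where the expectation is over a new observation. The excess prediction risk is
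$$\cL(\eta):=\mathcal E(\eta)-\mathcal E(\eta_0)=\E[\eta(\X,Y)-\eta_0(\X,Y)]^2 .$$
The average of $\cL(\hat\eta_n)$ over the training noise is denoted by $\cR_n:=\E[\cL(\hat\eta_n)\mid(\X_i,Y_i)_{i\le n}]$.

\section{The Analysis and Main Results}\label{sec-3}
\subsection{The Analysis}
\begin{ass}\label{a1}
$\max_j\|X_j\|_G\le M_1$ and $D\succeq mI$ for some $m>0$. We put $\rho:=M_1^2/m$, so that $\rho\ge1$.
\end{ass}
\begin{ass}\label{a2}
$\big\|\,\|Y\|\,\big\|_G\le M_2$. We put $b:=\kappa M_2$.
\end{ass}
\begin{ass}\label{a3}
$\E(\varepsilon\mid\X,Y)=0$ and $\E(\varepsilon^2\mid\X,Y)\le\sigma^2$.
\end{ass}
\begin{ass}\label{a4}
There are $c>0$ and $0<\theta\le1$ such that $\cN(\lambda)\le c\lambda^{-\theta}$ for all $\lambda>0$.
\end{ass}
\begin{ass}\label{a5}
$\X$ and $Y$ are independent.
\end{ass}
The hypotheses of \citet[Theorem 1]{zhang} imply all five assumptions. Assumption \ref{a2} holds if $\|Y\|\le M_2$, as required there, and also for every centered Gaussian process with $\E\|Y\|^2\le M_2^2$.

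In asymptotic statements, the kernel, the constants above and a radius $R>0$ are fixed. The symbols $O_P$ and $o_P$ are uniform over the laws satisfying the assumptions in force, over $\al_0\in\mathbb R^p$ and over $\|\beta_0\|_K\le R$. The growth of $p$ is measured by
\begin{equation}\label{gamma}
x_0:=\sqrt{\frac{2n}{\rho p}},\qquad \gamma_n:=x_0-\log n+\log\log n .
\end{equation}
If $\gamma_n\to+\infty$, then $p=O(n/\log^2n)$. Conversely, $p\le2n/(\rho\log^2n)$ implies $\gamma_n\to+\infty$.

Two lemmas, proved in Section \ref{sec-key}, carry the analysis. The first needs no truncation of the leverage $\ell$.

\begin{lemma}\label{lem-1}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ in a Hilbert space. Suppose that $\ell:=\|\xi\|^2$ is integrable and $Q:=\E(\xi\otimes\xi)\preceq I$. Put $\Delta:=n^{-1}\sum_i\xi_i\otimes\xi_i-Q$.

(a) If $0<t<1$ and $s(1-t)\ge2$, then
$$P(I+\Delta\not\succeq tI)\le2e^{st}\,\E\Big[\ell\exp\Big(-\frac n{\ell+n/s}\Big)\Big].$$

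(b) If $\ell\in\cD(L)$ with $L\ge1$, and $x:=\sqrt{2n/L}$, then for $0<t\le1/e$,
$$P(I+\Delta\not\succeq tI)\le\frac{16n}x\exp\big(-x+x\sqrt{et}\big).$$
\end{lemma}

To interpret part (a), let $\xi$ equal $e_k/\sqrt{\pi_k}$ with probability $\pi_k$, for orthonormal $e_1,\dots,e_p$. Then $\E[\ell e^{-n/\ell}]=\sum_ke^{-n\pi_k}$, which is the Poisson approximation to the expected number of directions missing from the sample.

Near the threshold, Lemma \ref{lem-1} bounds $\op{\tD^{-1}}$ only by a multiple of $\log^2n$. The second lemma shows that centered averages are nevertheless not amplified by $\tD^{-1}$.

\begin{lemma}\label{lem-2}
Suppose that Assumption \ref{a1} holds and $\gamma_n\to+\infty$. Let $y_i$ be centered random Hilbert--Schmidt operators from a Hilbert space into $\mathbb R^p$, such that the pairs $(\X_i,y_i)$ are i.i.d.\ and $\E\hs{y_1}^2<\infty$. Put $\bar y:=n^{-1}\sum_iy_i$. Then $D_n$ is invertible with probability tending to one, and, uniformly over the law of $(\X_1,y_1)$,
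$$\hs{\tD^{-1}\bar y}^2=O_P\big(\E\hs{y_1}^2/n\big).$$
\end{lemma}

\subsection{Main Results}
\begin{theorem}\label{thm-1}
Suppose that Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold. For $\lambda>0$ and $\delta_1\in(0,1)$, put
$$L:=\rho p+\frac{8b^2\log(2n)}\lambda,\qquad x:=\sqrt{\frac{2n}L},\qquad w:=x-\log\frac{16n}{x\delta_1},$$
and assume that $w>0$. Define
$$r_n:=\frac{\sigma^2(p+\cN_2(\lambda))}n+\cB(\lambda),\qquad
s_n:=\frac{15}{w^2}\left\{\frac{\sigma^2(4\rho p+\cN(\lambda))}n+\frac{x^2}{w^2}\Big(\cB(\lambda)+\frac{b^2\|f_0\|^2}n\Big)\right\}.$$
There is an event $\Omega$, determined by the predictors, such that $P(\Omega)\ge1-\delta_1$ and
\begin{equation}\label{exact}
\E\Big[\big(\sqrt{\cR_n}-\sqrt{r_n}\big)_+^2\,\bm1_\Omega\Big]\le s_n .
\end{equation}
If $\E(\varepsilon^2\mid\X,Y)=\sigma^2$, then \eqref{exact} also holds without the positive part. In either case, for every $\delta_2\in(0,1)$, with probability at least $1-\delta_1-\delta_2$,
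\begin{equation}\label{prob}
\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)\le\big(\sqrt{r_n}+\sqrt{s_n}\big)^2/\delta_2 .
\end{equation}
\end{theorem}

The only sample size condition is $w>0$, that is, $n>\frac L2\log^2(8\sqrt{2nL}/\delta_1)$. The remainder $s_n$ shrinks as the margin $w$ grows. With the tuning of \citet{zhang}, this gives the following result.

\begin{corollary}\label{cor-1}
Suppose that Assumptions \ref{a1}--\ref{a5} hold, $\lambda=\lambda_n:=\omega n^{-1/(1+\theta)}$ for a fixed $\omega>0$, and $\gamma_n\to+\infty$. Then
$$\cR_n\le(1+o_P(1))\,\bar r_n,\qquad \bar r_n:=\frac{\sigma^2p}n+\Big(\sigma^2c\,\omega^{-\theta}+\frac{\omega R^2}4\Big)n^{-\frac1{1+\theta}} .$$
In particular, $\cL(\hat\eta_n)=O_P(p/n+n^{-1/(1+\theta)})$.
\end{corollary}

The next theorem allows any joint law of $\X$ and $Y$. The pair $(\al_0,\beta_0)$ need not even be identifiable.

\begin{theorem}\label{thm-2}
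Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\lambda=\lambda_n$ and $\gamma_n\to+\infty$. Then
$$\mathcal E(\hat\eta_n)-\mathcal E(\eta_0)=O_P\Big(\frac{p\log n}n+n^{-\frac1{1+\theta}}\Big)=o_P(1).$$
\end{theorem}

\begin{rem}
The sufficient conditions of \citet{zhang} suggest a trade-off between $p$ and the effective dimension. Since $\gamma_n$ does not involve $\theta$, consistency requires no such trade-off.
\end{rem}

\section{Minimax Lower Bound}\label{sec-4}
Both terms in Corollary \ref{cor-1} match known lower bounds for Gaussian noise. The minimax expected risk of linear regression is at least $\sigma^2p/(n-p+1)$ for every design \citep{mourtada}. The order $n^{-1/(1+\theta)}$ cannot be improved when the eigenvalues of $T$ are of order $k^{-1/\theta}$ with $\theta<1$ \citep{cai,zhang}. We now show that the range of $p$ and the logarithm in Theorem \ref{thm-2} are optimal too. The infima below run over all prediction rules built from the sample, linear or not. The rules may use the law of $(\X,Y,\varepsilon)$.

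\begin{theorem}\label{thm-3}
Let $M_1^2\ge m>0$. Let $x\ge\max(1,x_0)$ satisfy $p\ge5e^{x/2}/x$, and put $\psi:=pxe^{-x}$. For every $C>0$, there is a centered $\X$ with a Lebesgue density, $D=mI$ and $\max_j\|X_j\|_G\le M_1$ that has the following property. If $\X$, $Y$ and $\varepsilon\sim N(0,\sigma^2)$ are independent and $\beta_0=0$, then
$$\inf_{\tilde\eta}\sup_{\al_0\in\mathbb R^p}P\big(\cL(\tilde\eta)\ge C\big)\ge\frac\psi{\psi+40}.$$
\end{theorem}

Because $\X$ has a density, $D_n$ is almost surely invertible for $p\le n$, as \citet{zhang} assume. When $p\asymp n/\log^2n$ and $\lambda=\lambda_n$, Theorem \ref{thm-1} applies to every $\delta_1$ above $(8\rho+o(1))px_0e^{-x_0}$. By Theorem \ref{thm-3}, this level is optimal up to a factor depending only on $\rho$.

\begin{corollary}\label{cor-2}
Fix the constants in the assumptions, with $M_1^2\ge m$ and $\sigma>0$. Consider the class of models with $\al_0\in\mathbb R^p$ and $\|\beta_0\|_K\le R$ that satisfy Assumptions \ref{a1}--\ref{a4}, or its subclass that also satisfies Assumption \ref{a5}. For either class and any sequence $p_n$, the following are equivalent.

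(i) $\gamma_n\to+\infty$.

(ii) The estimator \eqref{pls} with $\lambda=\lambda_n$ satisfies $\cL(\hat\eta_n)=o_P(1)$ uniformly over the class.

(iii) Some estimator satisfies $\cL(\tilde\eta_n)=O_P(1)$ uniformly over the class.

\noindent Moreover, if $\gamma_n\to-\infty$, then $\inf_{\tilde\eta}\sup P(\cL(\tilde\eta)\ge C)\to1$ for every $C>0$, where the supremum is over the class.
\end{corollary}

\begin{theorem}\label{thm-4}
Let $M_1^2\ge m>0$, $n\ge e^{10}$ and $2\le p\le n/(2\log n)$. There is a centered pair $(\X,Y)$ satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a4}, with $\|Y\|\le M_2$, such that for any independent noise satisfying Assumption \ref{a3},
$$\inf_{\tilde\eta}\ \sup_{\al_0\in\mathbb R^p,\ \|\beta_0\|_K\le R}P\Big(\cL(\tilde\eta)\ge\frac{R^2\min(b^2,c^{1/\theta})}2\cdot\frac{p\log n}n\Big)\ge\frac18 .$$
\end{theorem}

\section{Proof of Theorems and Key Lemmas}\label{sec-5}
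We use the elementary Lemma \ref{lem-3} throughout. It gives in particular $\ell_X\in\cD(\rho p)$ and $\|U\|^2\in\cD(b^2)$. Stirling's formula and the maximization of $z^ke^{-z/2}$ over $z\ge0$ give
\begin{equation}\label{stirling}
z^ke^{-z/2}\le(2k/e)^k\le\nu_k\le\sqrt2\,(2k/e)^k,\qquad z\ge0,\ k\ge1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm-1} and Corollary \ref{cor-1}}
\emph{Step 1: change of coordinates.} In $\mathbb R^p\oplus L^2(\mathcal T)$, put
$$\xi:=\big(\tX,(T+\lambda I)^{-1/2}U\big),\qquad\vartheta:=\big(D^{1/2}\al,(T+\lambda I)^{1/2}f\big).$$
Since $\X$ and $Y$ are centered and independent, $Q:=\E(\xi\otimes\xi)=I_p\oplus T(T+\lambda I)^{-1}\preceq I$. The criterion in \eqref{pls} equals $n^{-1}\sum_i(Z_i-\ip{\xi_i}\vartheta)^2+\ip\vartheta{(I-Q)\vartheta}$. Define
$$Q_n:=\frac1n\sum_i\xi_i\otimes\xi_i,\quad\Delta:=Q_n-Q,\quad A:=I+\Delta\succeq Q_n,\quad g_n:=\frac1n\sum_i\varepsilon_i\xi_i,$$
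and $v:=(I-Q)\vartheta_0=(0,\lambda(T+\lambda I)^{-1/2}f_0)$. The normal equation is $A(\hat\vartheta-\vartheta_0)=g_n-v$, and $\cL(\hat\eta_n)=\|Q^{1/2}(\hat\vartheta-\vartheta_0)\|^2$. Given the predictors, $g_n$ is centered with covariance at most $\sigma^2Q_n/n$. Hence, when $A$ is invertible,
\begin{equation}\label{bv}
\cR_n\le\cR_n^0:=\frac{\sigma^2}n\hs{Q^{1/2}A^{-1}Q_n^{1/2}}^2+\|Q^{1/2}A^{-1}v\|^2,
\end{equation}
with equality if the conditional variance of the noise is $\sigma^2$. In the same notation, $r_n=\sigma^2\hs Q^2/n+\|Q^{1/2}v\|^2$.

\emph{Step 2: the event $\Omega$.} Write $\ell=\|\xi\|^2=\ell_X+\ell_U$. Then $\ell_U\le\|U\|^2/\lambda$, so $\ell_U\in\cD(b^2/\lambda)$ and $\ell\in\cD(L)$. Since $16n/x=8\sqrt{2nL}>1$, we have $w\le x$. Therefore $t:=w^2/(ex^2)\le1/e$. By Lemma \ref{lem-1}(b), the event $\Omega:=\{A\succeq tI\}$ has probability at least $1-(16n/x)e^{-x+w}=1-\delta_1$.

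\emph{Step 3: perturbation on $\Omega$.} We have $A^{-1}=I-\Delta A^{-1}=I-A^{-1}\Delta$. From $Q_n\preceq A$ we get $\op{A^{-1}Q_n^{1/2}}\le t^{-1/2}$. Moreover,
$$\big|\hs{Q^{1/2}Q_n^{1/2}}-\hs Q\big|\le|\Tr(Q\Delta)|/\hs Q\le\hs\Delta .$$
It follows that
$$\big|\hs{Q^{1/2}A^{-1}Q_n^{1/2}}-\hs Q\big|\le(1+t^{-1/2})\hs\Delta,\qquad\big|\|Q^{1/2}A^{-1}v\|-\|Q^{1/2}v\|\big|\le t^{-1}\|\Delta v\| .$$
The triangle inequality in $\mathbb R^2$ and $t\le1/e$ now give
\begin{equation}\label{perturb}
\Big(\sqrt{\cR_n^0}-\sqrt{r_n}\Big)^2\le\frac{(1+e^{-1/2})^2\sigma^2}{nt}\hs\Delta^2+\frac{\|\Delta v\|^2}{t^2}\quad\text{on }\Omega .
\end{equation}

\emph{Step 4: second moments.} Put $L':=8b^2\log(2n)/\lambda$. The condition $w>0$ gives $x>\log8>2$, so $b^2/(n\lambda)\le L/n\le1$. Since $\E\ell_U=\cN(\lambda)$, Lemma \ref{lem-3}(c) gives $\E\ell_U^2\le L'(\cN(\lambda)+1)$. Also $\E\ell_X^2\le3\rho^2p^2$. By the Minkowski and Cauchy--Schwarz inequalities,
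$$n\E\hs\Delta^2\le\E\ell^2\le(\rho p+L')(3\rho p+\cN(\lambda)+1)\le L(4\rho p+\cN(\lambda)).$$
The variable $\ip\xi v^2=\ip U{\lambda(T+\lambda I)^{-1}f_0}^2$ has mean $\cB(\lambda)$, belongs to $\cD(b^2\|f_0\|^2)$ and is independent of $\ell_X$. By Lemma \ref{lem-3}(c) again,
$$n\E\|\Delta v\|^2\le\E[\ell\ip\xi v^2]\le L\big(\cB(\lambda)+b^2\|f_0\|^2/n\big).$$
Insert these two bounds in \eqref{perturb}, and use $L/n=2/x^2$ and $1/t=ex^2/w^2$. Both $2e(1+e^{-1/2})^2$ and $2e^2$ are less than $15$. With \eqref{bv}, this proves \eqref{exact} and its two-sided form. Minkowski's inequality then gives $\E[\cL(\hat\eta_n)\bm1_\Omega]\le(\sqrt{r_n}+\sqrt{s_n})^2$, and Markov's inequality gives \eqref{prob}. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor-1}]
We have $x^{-2}=x_0^{-2}+O(n^{-\theta/(1+\theta)}\log n)$, so $x\ge\min(x_0,2\log n)-o(1)$. Hence $u_n:=x-\log(16n/x)\to\infty$. Take $\delta_1=e^{-u_n/2}\to0$, so that $w=u_n/2\to\infty$. Then $r_n\le\bar r_n$ and
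$$s_n=O(\bar r_n/w^2)+O(x^2\lambda_n/w^4).$$
If $x\ge2\log(16n)$, then $w\ge x/4$ and the last term is $o(\lambda_n)$. Otherwise $L\ge n/(2\log^2(16n))$. In that case $p/n$ is at least of order $\log^{-2}n$, and the last term is $o(p/n)$. Thus $s_n=o(\bar r_n)$, and \eqref{exact} and \eqref{prob} give the claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm-2}}
Write $\lambda=\lambda_n$, $\epsilon_n:=p\log n/n$ and $h:=\hat f_n-f_0$. Define
$$B:=\E(U\otimes\tX),\qquad V:=U-B\tX,\qquad S:=\E(V\otimes V)=T-BB^* .$$
Then $\E(\tX\otimes V)=0$ and $\hs B^2+\E\|V\|^2=\Tr T\le b^2$. Since $\|V\|^2\le2\|U\|^2+2b^2\ell_X$, we have $\|V\|^2\in\cD(4b^2\rho p)$. With $a:=D^{1/2}(\hat\al_n-\al_0)+B^*h$, the error of the rule is $\hat\eta_n-\eta_0=\tX^Ta+\ip Vh$. Therefore
\begin{equation}\label{split}
\cL(\hat\eta_n)=\|a\|^2+\ip h{Sh}.
\end{equation}

\emph{Step 1: the in-sample error.} This step is a standard calculation; compare \citet{bing}. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\X_i^T\al)_{i\le n}:\al\in\mathbb R^p\}$, and let $\mathbf Uf:=(\ip{U_i}f)_{i\le n}$. Minimizing \eqref{pls} first over $\al$ gives
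$$(S_n+\lambda I)h=n^{-1}\mathbf U^*(I-\Pi)\bm\varepsilon-\lambda f_0,\qquad S_n:=n^{-1}\mathbf U^*(I-\Pi)\mathbf U\preceq T_n,$$
where $\bm\varepsilon=(\varepsilon_i)_{i\le n}$. Given the predictors, the noise term is centered with covariance at most $\sigma^2S_n/n$. The function $F(z):=z/(z+\lambda)$ is increasing and concave. In an orthonormal eigenbasis $(\varphi_k)$ of $T$, Jensen's inequality thus gives
$$\E\Tr F(S_n)\le\E\Tr F(T_n)\le\sum_kF(\E\ip{\varphi_k}{T_n\varphi_k})=\cN(\lambda).$$
Hence $\E\ip h{(S_n+\lambda I)h}\le\lambda R^2+\sigma^2\cN(\lambda)/n=O(\lambda)$, and so
\begin{equation}\label{insample}
\ip h{S_nh}=O_P(\lambda),\qquad\|h\|=O_P(1).
\end{equation}

\emph{Step 2: the first term of \eqref{split}.} Put $G_n:=n^{-1}\sum_i\tX_i\otimes V_i$ and $a_n:=n^{-1}\sum_i\varepsilon_i\tX_i$. The normal equation for $\al$ reads $\tD a=a_n-G_nh$. Both $a_n$ and $G_n$ are averages of centered i.i.d.\ terms. We have $\E\|\varepsilon\tX\|^2\le\sigma^2p$, and Lemma \ref{lem-3}(c) gives $\E\hs{\tX\otimes V}^2=\E[\ell_X\|V\|^2]=O(p\log n)$. By Markov's inequality and Lemma \ref{lem-2},
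\begin{equation}\label{G}
\hs{G_n}^2=O_P(\epsilon_n),\qquad\hs{\tD^{-1}G_n}^2=O_P(\epsilon_n),\qquad\|\tD^{-1}a_n\|^2=O_P(p/n).
\end{equation}
Together with \eqref{insample}, this gives $\|a\|^2=O_P(\epsilon_n)$.

\emph{Step 3: the second term of \eqref{split}.} Fix $C\ge1$; the implied constants in this step do not depend on $C$. Put
$$\mu:=C(\lambda+\epsilon_n),\qquad\xi:=(S+\mu I)^{-1/2}V,\qquad\zeta:=\|B^*(S+\mu I)^{-1}V\| .$$
Then $\E\zeta^2\le\hs B^2/\mu\le b^2/\mu$ and $\zeta^2\in\cD(4b^4\rho p/\mu^2)$. Since $\mu\ge p/n$ for $n\ge3$, Lemma \ref{lem-3}(c) gives $\E[\ell_X\zeta^2]=O(p\log n/\mu)$. Next,
$$\|\xi\|^2=\ip{(S+\mu I)^{-1}V}{U-B\tX}\le\frac{\|\xi\|\,\|U\|}{\sqrt\mu}+\zeta\|\tX\|,\quad\text{so}\quad\|\xi\|^2\le\frac{\|U\|^2}\mu+2\zeta\|\tX\| .$$
Let $\xi':=\xi\bm1\{\|\xi\|^2\le2\|U\|^2/\mu\}$ and $\xi'':=\xi-\xi'$. The last inequality shows that $\|\xi''\|^2\le4\zeta\|\tX\|$. Let $\Delta'$ and $\Delta''$ be the operators $\Delta$ of Lemma \ref{lem-1} formed from $\xi'$ and $\xi''$. With $S_n^V:=n^{-1}\sum_iV_i\otimes V_i$, we have
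$$(S+\mu I)^{-1/2}(S_n^V+\mu I)(S+\mu I)^{-1/2}=I+\Delta'+\Delta''.$$
Apply Lemma \ref{lem-1}(b) to $\xi'$ with $L=1+2b^2/\lambda$ and $t=1/(4e)$. Here $x$ grows like a power of $n$, so $I+\Delta'\succeq I/(4e)$ with probability tending to one. Also $\E\hs{\Delta''}^2\le16\E[\ell_X\zeta^2]/n=O(1/C)$. Therefore $S\preceq8e(S_n^V+\mu I)$ with probability at least $1-O(1/C)-o(1)$.

The operator $S_n$ does not change when each $U_i$ is replaced by $V_i$, so $S_n^V=S_n+G_n^*\tD^{-1}G_n$ whenever $D_n$ is invertible. Thus, with probability at least $1-O(1/C)-o(1)$,
$$\ip h{Sh}\le8e\Big\{\ip h{S_nh}+\big(\hs{G_n}\hs{\tD^{-1}G_n}+\mu\big)\|h\|^2\Big\}.$$
As $C$ is arbitrary, \eqref{insample} and \eqref{G} give $\ip h{Sh}=O_P(\lambda+\epsilon_n)$. Finally, $\epsilon_n=O(1/\log n)$ because $\gamma_n\to+\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-3} and Corollary \ref{cor-2}}
For an even integer $B$, let $\bm1_B\in\mathbb R^B$ be the vector of ones, and let $\bm z$ be uniform on the vectors in $\{-1,1\}^B$ with sum zero. Then
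\begin{equation}\label{z}
(1-1/B)\E(\bm z\bm z^T)=I_B-\bm1_B\bm1_B^T/B .
\end{equation}

\emph{Step 1: a discrete design.} Put $B_0:=3e^{x/2}/x$. Elementary calculus shows that $B_0\ge\max(4,x)$. Since $p\ge3B_0/2$, there is $H\in\{1,2,4,\dots\}$ with $p/(3B_0)<H\le2p/(3B_0)$. Let $B$ be the largest even integer not exceeding $p/H$. Then
$$B\ge\tfrac32B_0-2\ge B_0,\qquad\frac p{BH}\le1+\frac2B,\qquad H\ge\frac{pxe^{-x/2}}9 .$$
Let $\bm h_1,\dots,\bm h_H\in\{-1,1\}^H$ be the orthogonal rows of a Sylvester--Hadamard matrix, and let $J$ be uniform on $\{1,\dots,H\}$. Put $q:=1/(\rho xB)\le1/B$. Independently of $J$, draw
$$\bm u:=\begin{cases}\pm\sqrt{\rho x}\,\bm1_B&\text{with probability $q/2$ each (a \emph{rare} draw)},\\[2pt] \sqrt{(1-1/B)/(1-q)}\;\bm z&\text{with probability }1-q.\end{cases}$$
By \eqref{z}, $\E(\bm u\bm u^T)=I_B$. Let the first $BH$ coordinates of $\X^\circ$ be the numbers $\sqrt m\,u_ih_{J,j}$ for $i\le B$ and $j\le H$. Let the other coordinates be independent random signs times $\sqrt m$. Then $\X^\circ$ is symmetric with covariance $mI$. For $k\ge2$, \eqref{stirling} and $qe^{x/2}\le1/3$ give
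$$m^{-k}\E(X_j^\circ)^{2k}\le1+q\rho^kx^k\le1+\rho^k\nu_k/3\le\rho^k\nu_k .$$
Hence $\|X_j^\circ\|_G\le M_1$ for every $j$.

\emph{Step 2: missing directions.} Let $\bm e_k$ be the unit vector whose coordinate $(i,j)$ is $h_{k,j}/\sqrt{BH}$ and whose other coordinates are zero. Then $\bm e_k^T\X^\circ=0$ unless the draw is rare and $J=k$. These $H$ events are disjoint, and each has probability $\pi:=q/H\le1/(4x)$. Since $n\le\rho px^2/2$,
$$n\pi\le\frac x2\Big(1+\frac2B\Big)\le\frac x2+1,\qquad n\pi^2\le\frac38,\qquad(1-\pi)^n\ge e^{-n\pi-n\pi^2}\ge\frac{e^{-x/2}}4 .$$
Let $N$ count the events that never occur among $n$ independent copies of $\X^\circ$. Then $\E N=H(1-\pi)^n\ge\psi/36$. From $(1-2\pi)^n\le(1-\pi)^{2n}$ we get $\E N^2\le\E N+(\E N)^2$. Consequently
$$P(N\ge1)\ge\frac{(\E N)^2}{\E N^2}\ge\frac\psi{\psi+36}.$$

\emph{Step 3: smoothing and a Bayes bound.} For $\tau\in(0,1)$, put $\X:=\sqrt{1-\tau}\,\X^\circ+\sqrt{\tau m}\,\bm g$ with an independent $\bm g\sim N(\bm0,I_p)$. This vector has a density and covariance $mI$. By the binomial formula and symmetry, the even moments of $X_j$ are at most those of $N(0,(1-\tau)M_1^2+\tau m)$. So $\|X_j\|_G\le M_1$.

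Give $\al_0$ the prior $N(\bm0,\tau^{-1}I_p)$. The posterior is Gaussian with precision matrix $nD_n/\sigma^2+\tau I$. If $N\ge1$, testing this matrix on a missing direction $\bm e_k$ shows that its smallest eigenvalue is at most $\tau\Gamma$, where $\Gamma:=1+m\sigma^{-2}\sum_i\|\bm g_i\|^2$. In that case every ball of radius $r$ has posterior probability at most $r\sqrt{\tau\Gamma}$.

For a square integrable rule $\tilde\eta$, put $\tilde\al:=\E[\tilde\eta(\X,Y)\X]/m$, with the expectation over a new observation. Bessel's inequality gives $\cL(\tilde\eta)\ge m\|\tilde\al-\al_0\|^2$. Any other rule has infinite risk. Hence, under the prior, every estimator satisfies
$$P(\cL(\tilde\eta)\ge C)\ge P(N\ge1)-\E\min\big(1,\sqrt{C\tau\Gamma/m}\big).$$
The last term tends to zero with $\tau$ and does not depend on the estimator. A small enough $\tau$ proves the theorem. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor-2}]
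Theorem \ref{thm-2} shows that (i) implies (ii), and (ii) clearly implies (iii). Now fix $a\in\mathbb R$ and put $x:=\log n-\log\log n+a$. Whenever $\gamma_n\le a$, we have $x\ge x_0$ and $p\ge2n/(\rho x^2)$. For all large such $n$, Theorem \ref{thm-3} applies with
$$\psi\ge\frac{2ne^{-x}}{\rho x}=(1+o(1))\frac{2e^{-a}}\rho .$$
If (i) fails, then for some $a$ we have $\gamma_n\le a$ infinitely often. The resulting lower bound is positive and does not depend on $C$, so (iii) fails. If $\gamma_n\to-\infty$, every $a$ is eventually admissible, and letting $a\to-\infty$ gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm-4}}
Let $B\ge p/2$ be the largest even integer not exceeding $p$, and let $\bm z$ be as in \eqref{z}. Independently of $\bm z$, take an event $E$ of probability $1/n$, and let $u$ be an independent random sign times
$$\sqrt{B\log n}\ \text{ on }E,\qquad\Big(\frac{1-B\log n/n}{1-1/n}\Big)^{1/2}\le1\ \text{ on }E^c .$$
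Then $\E u^2=1$. Put
$$(X_1,\dots,X_B)^T:=\sqrt m\,\big(\sqrt{1-1/B}\;\bm z+u\bm1_B/\sqrt B\big).$$
If $p$ is odd, let $X_p$ be an independent random sign times $\sqrt m$. By \eqref{z}, $D=mI$. On $E^c$ we have $X_j^2\le2m$. For $k\ge2$ and $n\ge e^{10}$, \eqref{stirling} therefore gives
$$m^{-k}\E X_j^{2k}\le2^{k-1}+\frac{(1+\sqrt{\log n})^{2k}}n\le\nu_k\Big(\frac23+\frac{e^{(1+\sqrt{\log n})^2/2}}n\Big)\le\nu_k .$$
So Assumption \ref{a1} holds.

Let $\varphi$ be a unit function with $L_K^{1/2}\varphi=\kappa\varphi$. Put $b_0:=\min(b,c^{1/(2\theta)})$ and $Y:=(b_0/\kappa)u\bm1_{E^c}\varphi$. Then $Y$ is centered and $\|Y\|\le M_2$. The operator $T$ has rank one and norm at most $c^{1/\theta}$, so $\cN(\lambda)\le\min(1,c^{1/\theta}/\lambda)\le c\lambda^{-\theta}$.

The variable $u=(X_1+\dots+X_B)/\sqrt{mB}$ is linear in $\X$. We may thus choose $\al_0$ with $\X^T\al_0=\pm Rb_0u$, together with $f_0=\mp R\varphi$. The two regression functions are $\eta_\pm=\pm Rb_0u\bm1_E$. Their $L^2$ distance is $2d$, where $d^2:=R^2b_0^2B\log n/n$. Hence every rule has excess risk at least $d^2$ under one of them.

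Generate both samples from the same predictors and noise. With probability $(1-1/n)^n\ge1/4$, no observation falls in $E$, and the two samples coincide. For any estimator, the probabilities of $\{\cL(\tilde\eta)\ge d^2\}$ under $\eta_+$ and $\eta_-$ therefore sum to at least $1/4$. \hfill$\square$

\subsection{Proofs of the Key Lemmas}\label{sec-key}
Let $\phi(z):=e^z-1-z$. This function is nonnegative, increasing on $[0,\infty)$, and at least $e^z/2$ for $z\ge2$.

\subsubsection{Proof of Lemma \ref{lem-1}}
We use Lemma 3.4 of \citet{tropp}, a consequence of Lieb's concavity theorem: independent random symmetric matrices $A_k$ satisfy
\begin{equation}\label{lieb}
\E\Tr\exp\Big(\sum_kA_k\Big)\le\Tr\exp\Big(\sum_k\log\E e^{A_k}\Big).
\end{equation}
The use of $\phi$ to remove the ambient dimension is due to \citet{minsker}.

(a) First let the dimension be finite. Put $g(\ell):=s-n/(\ell+n/s)\ge0$ and $G:=\E[g(\ell)\,\xi\otimes\xi]$. We have
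$$\exp\Big(-\frac sn\xi\otimes\xi\Big)\preceq\Big(I+\frac sn\xi\otimes\xi\Big)^{-1}=I-\frac{\xi\otimes\xi}{\ell+n/s}.$$
Since $\log M\preceq M-I$ for positive definite $M$, it follows that $sQ+n\log\E\exp(-\frac sn\xi\otimes\xi)\preceq G$. By \eqref{lieb} and the monotonicity of the trace exponential, $\E\Tr e^{-s\Delta}\le\Tr e^G$. As $\E\Delta=0$, this gives $\E\Tr\phi(-s\Delta)\le\Tr(e^G-I)$.

Let $u$ be a unit eigenvector of $G$. The measure $\ip\xi u^2\,\mathrm dP$ has mass at most one, and $z\mapsto e^z-1$ is convex and vanishes at zero. By Jensen's inequality,
$$e^{\ip u{Gu}}-1\le\E\big[(e^{g(\ell)}-1)\ip\xi u^2\big].$$
Summing over an eigenbasis gives $\Tr(e^G-I)\le\E[\ell e^{g(\ell)}]$. If $I+\Delta\not\succeq tI$, then $-s\Delta$ has an eigenvalue above $s(1-t)$, so $\Tr\phi(-s\Delta)\ge e^{s(1-t)}/2$. Markov's inequality gives the claim.

In infinite dimension, apply this to $\Pi_k\xi$ for finite-rank orthogonal projections $\Pi_k\uparrow I$. The corresponding events increase to $\{I+\Delta\not\succeq tI\}$. The bound passes to the limit because $\ell e^{g(\ell)}$ increases with $\ell$.

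(b) Note that $16n/x=8Lx\ge8\max(1,x)$. If $x<3$, the claimed bound is at least $24e^{-3}>1$. So let $x\ge3$, and take $s:=(x/2)\sqrt{e/t}$. Then $s(1-t)\ge\frac32(e-1)>2$. Put $y:=\ell+n/s$. Minkowski's inequality and $\nu_k^{1/k}\ge2k/e$ give
$$\E y^k\le L^k\nu_k\Big(1+\frac{en}{2ksL}\Big)^k\le L^k\nu_k\,e^{ex^2/(4s)} .$$
For every integer $j\ge1$ we have $e^{-n/y}\le(jy/(en))^j$. Also $st+ex^2/(4s)=x\sqrt{et}$ and $\nu_{j+1}=(2j+1)\nu_j$. By part (a) and \eqref{stirling},
$$P(I+\Delta\not\succeq tI)\le2e^{st}\Big(\frac j{en}\Big)^j\E y^{j+1}\le2\sqrt2\,L(2j+1)\Big(\frac{2j}{ex}\Big)^{2j}e^{x\sqrt{et}} .$$
Choose $j$ with $|2j-x|\le1$. Then $2j+1\le5x/3$, and $\log z\le z-1$ gives
$$2j\log\frac{2j}{ex}\le\frac{(2j-x)^2}x-x\le\frac13-x .$$
Since $2\sqrt2\cdot\frac53e^{1/3}<8$, the claim follows. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem-2}}
Let $n$ be large and $t:=1/(e\log^2n)$. Lemma \ref{lem-1}(b) with $\xi=\tX$ and $L=\rho p$ gives
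$$P(\tD\not\succeq tI)\le\frac{16n}{x_0}e^{-x_0(1-1/\log n)}\le\frac{16e\log n}{x_0}e^{-\gamma_n(1-1/\log n)}\to0 .$$
Put $\Lambda:=8\rho p\log n$ and $d:=n/\Lambda=x_0^2/(16\log n)$, so that $d\ge(\log n)/17$. Define
$$D':=\E[\tX\tX^T\bm1\{\ell_X\le\Lambda\}],\qquad W_i:=\Lambda^{-1}\big(\tX_i\tX_i^T\bm1\{\|\tX_i\|^2\le\Lambda\}-D'\big),\qquad W:=\sum_iW_i .$$
Then $\E W_i=0$, $\op{W_i}\le1$ and $\E W_i^2\preceq\Lambda^{-1}I$. By Lemma \ref{lem-3}(b), $P(\ell_X>\Lambda)\le\sqrt2/n^2$ and $\op{I-D'}\le3\rho p/n^2\le t$.

Let $\Omega'$ be the event that $\tD\succeq tI$ and $\max_i\|\tX_i\|^2\le\Lambda$. Then $P(\Omega')\to1$. On $\Omega'$,
$$\bar A:=I+W/d=\tD+(I-D')\succeq tI,\qquad\op{\tD^{-1}\bar A}\le2 .$$
An eigenvalue of $\bar A$ below $1/2$ corresponds to an eigenvalue of $W$ below $-d/2$. Hence $\bar A^{-2}\preceq4I+t^{-2}e^{-d/4}e^{-W/2}$ on $\Omega'$.

Let the $W_i$ act on Hilbert--Schmidt operators by left multiplication, and apply Lemma \ref{lem-4} with $v=1/\Lambda$ and $s=1/2$. Since $\phi(1/2)<3/20$, we obtain
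$$\E\big[\hs{\tD^{-1}\bar y}^2\bm1_{\Omega'}\big]\le4\E\big[\hs{\bar A^{-1}\bar y}^2\bm1_{\Omega'}\big]\le4\Big(4+t^{-2}(2+d)e^{-d/10}\Big)\frac{\E\hs{y_1}^2}n .$$
The quantity $t^{-2}(2+d)e^{-d/10}$ tends to zero, because $d\ge(\log n)/17$. Markov's inequality completes the proof. \hfill$\square$

\section{The Auxiliary Lemmas and Results}\label{sec-6}
\subsection{Lemma \ref{lem-3}}
\begin{lemma}\label{lem-3}
Let $\zeta\in\cD(L)$ and $\zeta'\in\cD(L')$, with $L>0$ and any dependence between $\zeta$ and $\zeta'$.

(a) $\zeta+\zeta'\in\cD(L+L')$. Under Assumptions \ref{a1} and \ref{a2}, $\ell_X\in\cD(\rho p)$ and $\|U\|^2\in\cD(b^2)$.

(b) $\E e^{\zeta/(4L)}\le\sqrt2$ and $\E[\zeta e^{\zeta/(4L)}]\le3L$.

(c) $\E[\zeta\zeta']\le8L\log(2n)\,(\E\zeta'+L'/n)$ for every $n\ge1$.
\end{lemma}
\begin{proof}
Part (a) follows from Minkowski's inequality, together with $\ell_X\le m^{-1}\sum_jX_j^2$ and $\|U\|\le\kappa\|Y\|$.

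For (b), the moments of $\chi:=\zeta/L$ are at most those of $g^2$, where $g\sim N(0,1)$. Expand the exponentials and use $\E e^{g^2/4}=\sqrt2$ and $\E[g^2e^{g^2/4}]=2^{3/2}$.

For (c), put $y:=8\log(2n)$. From $z_+^2\le(8/e)^2e^{z/4}$ and (b), we get $\E(\chi-y)_+^2\le4/n^2$. By the Cauchy--Schwarz inequality,
$$\E[\chi\zeta']\le y\E\zeta'+\E[(\chi-y)_+\zeta']\le y\E\zeta'+2\sqrt3\,L'/n,$$
and $2\sqrt3\le y$.
\end{proof}

\subsection{Lemma \ref{lem-4}}
The next bound contains no dimension factor. Its proof adapts the row and column estimates for operator-valued moments that are used by \citet{haagerup} and \citet{buchholz}.

\begin{lemma}\label{lem-4}
Let $(y_i,W_i)_{i\le n}$ be i.i.d., where $y_i$ is a centered square integrable element of a Hilbert space and $W_i$ is a centered self-adjoint operator on that space. Suppose that $\op{W_i}\le1$ and $\E W_i^2\preceq vI$ with $v>0$. Put $y:=\sum_iy_i$ and $W:=\sum_iW_i$. Then, for $s\ge0$,
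$$\E\ip y{e^{-sW}y}\le n\E\|y_1\|^2\,\big(e^s+nv(e^s-1)^2\big)\,e^{nv\phi(s)} .$$
\end{lemma}
\begin{proof}
Expand $\E\ip y{W^ky}$ into the terms $\E\ip{y_{i_{k+1}}}{W_{i_k}\cdots W_{i_1}y_{i_0}}$. Equality of indices defines a partition of the positions $0,\dots,k+1$. If some block is a singleton, the term is zero. Suppose that there are $r$ blocks, none of them a singleton. We claim that the term is at most $v^{r-1}\E\|y_1\|^2$ in absolute value.

Put $z_0:=y_{i_0}$. For $1\le j\le k$, put $z_j:=\E_{i_j}[W_{i_j}z_{j-1}]$ if $j$ is the last position of its block, and $z_j:=W_{i_j}z_{j-1}$ otherwise. Here $\E_i$ integrates over the $i$th pair only. The term equals $\E\ip{y_{i_{k+1}}}{z_k}$. There are three cases.
\begin{itemize}
\item If $j$ is first in its block, then $W_{i_j}$ is independent of $z_{j-1}$. So $\E\|z_j\|^2\le v\E\|z_{j-1}\|^2$.
\item If $j$ is last in its block, then $\ip u{z_j}=\E_{i_j}\ip{W_{i_j}u}{z_{j-1}}\le(v\E_{i_j}\|z_{j-1}\|^2)^{1/2}$ for every unit vector $u$. Again $\E\|z_j\|^2\le v\E\|z_{j-1}\|^2$.
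\item Otherwise $\|z_j\|\le\|z_{j-1}\|$.
\end{itemize}
Among the positions $1,\dots,k$, exactly $r-1$ are first in their block and $r-1$ are last. The Cauchy--Schwarz inequality now proves the claim.

Each partition with $r$ blocks arises from at most $n^r$ index sequences. Put $M(s):=e^{nv\phi(s)}$. By the exponential formula, the sum of $(nv)^r$ over the partitions of $k+2$ points without singletons is $M^{(k+2)}(0)$. Hence $|\E\ip y{W^ky}|\le v^{-1}\E\|y_1\|^2M^{(k+2)}(0)$. Multiplying by $s^k/k!$ and summing over $k\ge0$ gives $v^{-1}\E\|y_1\|^2M''(s)$, which is the stated bound.
\end{proof}

\section{Conclusions and Future Studies}\label{sec-7}
With sub-Gaussian coordinates and an unrestricted vector $\al_0$, uniformly consistent prediction in the PFLM is possible exactly when $\gamma_n\to+\infty$. Penalized least squares succeeds in this whole range. The scalar covariates contribute $\sigma^2p/n$ to the risk if they are independent of the curve, and the order $p\log n/n$ under the least favorable dependence.

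Lemma \ref{lem-1}(a) assumes only that the leverage is integrable, so it may also locate the threshold for heavier tails. Two other questions remain open here: the sharp constant in Theorem \ref{thm-2}, and the minimax risk beyond the threshold when $\al_0$ is known to be bounded.

\end{document}
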